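# Posteriors conditional on an asymptotically normal maximum pseudo-likelihood estimate can approximate any shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernstein–von Mises theorems for posteriors conditional on a maximum pseudo-likelihood estimate (MPLE) assume a local limit theorem for the estimate. We show that convergence in distribution cannot replace this assumption. Our models are i.i.d. compound Poisson models with a scalar parameter, in which the MPLE is total claims divided by total exposure. For algebraically independent exposures and a specially built discrete claim distribution, this ratio is asymptotically equivalent to a normal observation together with any prescribed symmetric statistic of the exposures. Suitable choices make the posterior approximate any given density up to location and scale, or bring the coverage of credible intervals close to zero along a subsequence. Non-normal posteriors occur at efficiencies arbitrarily close to one. The conclusions extend to approximate Bayesian computation with sufficiently small tolerance.

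*Keywords:* Approximate Bayesian computation, Asymptotic equivalence, Bernstein–von Mises theorem, Pseudo-likelihood.

*MSC:* 62F15, 62F12, 62B15

## 1. Introduction

Approximate Bayesian computation (ABC) retains the parameter values whose simulated summary statistics fall near the observed ones. As the tolerance vanishes, its target is the posterior conditional on the summaries. When a simplified likelihood is available, its maximizer is a natural summary. Soubeyrand and Haon-Lasportes (2015) support this choice with a Bernstein–von Mises (BvM) theorem, in which the posterior conditional on an MPLE is asymptotically normal and centered at the MPLE. They assume that the *density* of the MPLE is equivalent to a normal density. They conjecture that the conclusion, and the frequentist validity of credible sets, extend to some implicit models where this assumption cannot be checked. They also suggest that any estimate with a similar normal limit could be used.

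Other BvM theorems given a statistic also rest on local limit theorems, whether proved or assumed (Clarke and Ghosh, 1995; Yuan and Clarke, 2004; Frazier et al., 2018; Li and Fearnhead, 2018). See also Doksum and Lo (1990) for location models, and Le Cam and Yang (1988) for local asymptotic normality under information loss. Some condition is needed for arbitrary sequences of estimates, since it is folklore that information can be written into their remote digits. An MPLE is far more constrained, because it maximizes a sum of terms that do not depend on the sample size. Efron (1975) observed that arithmetic can make a maximum likelihood estimate (MLE) sufficient in a curved trinomial family, but the posterior is then still normal. Dey and Terlov (2023) give a triangular array for which conditional normality fails on an event of vanishing probability. We know of no earlier regular i.i.d. model with an asymptotically normal MPLE whose posterior stays away from all normal laws.

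Here, we build such models and show that the failure can be nearly arbitrary. The pseudo-likelihood is a product of correct conditional densities, and the MPLE is an unbiased ratio of two sums. For a suitable discrete claim distribution, the posterior is asymptotically the expected normal density multiplied by the likelihood of any prescribed symmetric statistic of the exposures (Theorem 1). This persists in ABC at small enough tolerances (Theorem 2). It yields posteriors close to any shape, invalid credible intervals, and non-normality at efficiencies arbitrarily close to one (Corollary 1). The last point is sharp: an efficient estimate with mean squared error $O(1/n)$ needs no local limit theorem (Lemma 1).

The construction borrows from the theory of random walks on groups. Almost invariant measures go back to Følner (1955). Kaimanovich and Vershik (1983) and Rosenblatt (1981) mix such measures so that a rare step absorbs the more common ones. Frisch et al. (2019) exploit the uniqueness of the rarest step. We apply these ideas to affine maps of the line, making one claim almost invariant under the maps that preserve a chosen statistic while it records the value of that statistic.

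## 2. Main notations

The data $D_1,\dots,D_n$ are i.i.d., with mutually absolutely continuous joint laws $P_\theta$, $\theta\in\Theta=[1,2]$. The prior density $\pi$ is positive and continuous on $\Theta$. The true value is $\theta_0\in(1,2)$, the symbol $o_P$ refers to $P_{\theta_0}$, and $\theta_h=\theta_0+h/\sqrt n$. The posterior conditional on a statistic $T_n$ is $p(\cdot\mid T_n)$, and $\phi_{\mu,v}$ is the density of $\mathcal N(\mu,v)$. Distances $\|\cdot\|$ between laws are in total variation, and "within $\eta$" refers to this distance. We write $\mathbb N=\{0,1,\dots\}$.

The model is locally asymptotically normal (LAN) at $\theta_0$ if, whenever $h_n\to h$,

$$\log\frac{dP_{\theta_{h_n}}}{dP_{\theta_0}}=h\Delta_n-\tfrac12h^2I+o_P(1),\qquad \Delta_n\Rightarrow\mathcal N(0,I),\quad I>0 .$$

This expansion follows from differentiability in quadratic mean (van der Vaart, 1998, Theorem 7.2). It makes the likelihood ratios uniformly integrable, and it makes $P_{\theta_0}$ and $P_{\theta_{h_n}}$ mutually contiguous for bounded $h_n$. The estimates that we consider satisfy

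$$\sup_{n}\sup_{\theta\in\Theta} n\,\mathbb E_\theta(T_n-\theta)^2<\infty. \tag{1}$$

## 3. Posterior conditional on an efficient estimate

We first record the case in which the local limit assumption can be removed.

**Lemma 1** (Normality under efficiency). *Suppose that the model is LAN at $\theta_0$, that (1) holds, and that $\sqrt n(T_n-\theta_0)=\Delta_n/I+o_P(1)$. Then*

$$\|p(\cdot\mid T_n)-\phi_{T_n,1/(nI)}\|=o_P(1).$$

This is a form of Le Cam's asymptotic sufficiency of efficient estimates. We include it only to show where the counterexamples must stop.

*Proof.* Let $\Lambda_n(h)=dP_{\theta_h}/dP_{\theta_0}$. With respect to its law under $\theta_0$, the density of $T_n$ under $\theta_h$ is $\mathbb E_{\theta_0}(\Lambda_n(h)\mid T_n=t)$. Put

$$\tilde f_n(t\mid\theta_h)=\exp\{Ih\sqrt n(t-\theta_0)-Ih^2/2\}.$$

On the event $\sqrt n|T_n-\theta_0|\le M$, we have $\tilde f_n(T_n\mid\theta_h)\le \exp(IM|h|-Ih^2/2)$. On this event, the difference $\tilde f_n(T_n\mid\theta_h)-\Lambda_n(h)$ tends to zero in probability, hence in mean by uniform integrability. Conditioning on $T_n$ contracts the $L^1$ norm, so Lemma 4 in Appendix A applies. Finally, $\tilde f_n(T_n\mid\cdot)$ is proportional to $\phi_{T_n,1/(nI)}$, whose mass outside $\Theta$ is $o_P(1)$. □

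## 4. Posterior conditional on an inefficient MPLE

The model has three ingredients:

- laws $R_\theta$ on $\mathbb N$ such that each $\theta\mapsto R_\theta(k)$ is positive and continuous on $\Theta$;
- numbers $w_0,w_1,\dots\in[1,2]$ that are algebraically independent over $\mathbb Q$;
- a probability measure $\nu$ on $[1,2]$, called the claim distribution.

Let $\kappa(\psi)=\int(e^{\psi x}-1)\,\nu(dx)$, and define $\psi=\psi(\theta)$ by $\kappa'(\psi)=\theta$. For every $\nu$ and every $\theta\in\Theta$,

$$|\psi|\le\log2,\qquad \tfrac14\le e^{\psi x}\le4\ \text{ on }[1,2],\qquad \theta\le\kappa''(\psi)\le2\theta .$$

To generate $D_i=(W_i,Y_i)$, draw $V_i$ from $R_\theta$ and set the exposure $W_i=w_{V_i}$. Then draw claims from a Poisson process with intensity $W_ie^{\psi x}\nu(dx)$, and let $Y_i$ be their sum. Given $W_i$, this is an exponential dispersion model (Jørgensen, 1987) with mean $\theta W_i$.

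As in Besag (1975) and Cox (1975), the pseudo-likelihood is a product of conditional densities. With $A=\sum_iY_i$ and $B=\sum_iW_i$,

$$\prod_{i=1}^n p(Y_i\mid W_i,\theta)\propto\exp\{\psi A-\kappa(\psi)B\},\qquad \hat\theta=\frac AB .$$

Restricting the maximization to $\Theta$ would not change the posterior when $A/B\in(1,2)$. Whatever $\nu$ is, the MPLE $\hat\theta$ is unbiased and satisfies $n\mathbb E_\theta(\hat\theta-\theta)^2\le4$. Moreover, with $\bar w(\theta)=\mathbb E_\theta W_1$,

$$\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N(0,\sigma^2(\theta)),\qquad \sigma^2(\theta)=\kappa''(\psi)/\bar w(\theta)\in[\theta/2,2\theta].$$

The functions $\bar w$ and $\sigma$ are continuous, and we write $\sigma_0=\sigma(\theta_0)$. If $(R_\theta)$ is differentiable in quadratic mean at $\theta_0$ with information $I_R$, a Taylor expansion of $\psi A-\kappa(\psi)B$ shows that the model is LAN with $I=I_R+\sigma_0^{-2}$.

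Let $N=(N_k)_{k\ge0}$ be the histogram of $V_1,\dots,V_n$. Let $g$ be any function from histograms to $\mathbb N$, and put

$$G_n=g(N),\qquad r_n(\gamma\mid\theta)=P_\theta(G_n=\gamma).$$

Since $N$ determines $n$, every sequence of symmetric statistics of the exposures has this form after its values are relabeled.

**Theorem 1** (Universality of the posterior conditional on an MPLE). *For every $(R_\theta)$, $(w_k)$ and $g$ as above, there is a discrete claim distribution $\nu$, not depending on $n$, $\theta$ or $\pi$, with the following properties.*

*(i) The MPLE is asymptotically equivalent to $(Z_n,G_n)$, where $Z_n\sim\mathcal N(\theta,\sigma^2(\theta)/n)$ is independent of $G_n$. That is, Markov kernels not depending on $\theta$ carry the law of each to within $o(1)$ of the law of the other, uniformly on $\Theta$.*

*(ii) If $(R_\theta)$ is differentiable in quadratic mean at $\theta_0$, then $p(\cdot\mid\hat\theta)$ is within $o_P(1)$ of the density on $\Theta$ proportional to*

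$$\theta\mapsto\phi_{\hat\theta,\sigma_0^2/n}(\theta)\;r_n(G_n\mid\theta). \tag{2}$$

The first factor in (2) is the normal limit of Soubeyrand and Haon-Lasportes (2015), which is recovered when $g$ is constant. Their Lemma 2 is not contradicted, because $\hat\theta$ has no Lebesgue density. The data themselves can be given one: number the possible values of $D_i$ and add an independent uniform variable on $[0,1)$ to that number. This changes neither the likelihood nor the MPLE.

The difficulty is to make a ratio reveal $G_n$ while hiding the rest of the sample. We achieve this through the rarest claim, which will be a uniform variable rounded to a random grid.

**Construction of $\nu$.** Fix a nonincreasing sequence $0<\delta_n\le n^{-2}$. Let $\mathcal H$ be the set of histograms whose entries have greatest common divisor one, and let $b(N)=\sum_kN_kw_k$. Choose $\omega>1$ transcendental over $\mathbb Q(w_0,w_1,\dots)$.

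Distinct elements of $\mathcal H$ define non-proportional linear forms. By unique factorization of polynomials and algebraic independence, $\omega$ and the numbers $b(N)$, $N\in\mathcal H$, form a basis of a free abelian multiplicative group $\mathbb G\subset(0,\infty)$. Hence there is a homomorphism $\chi:\mathbb G\to\mathbb Z$ with

$$\chi(\omega)=1,\qquad\chi(b(N))=g(N)\quad(N\in\mathcal H).$$

Start from the countable field $F_0=\mathbb Q(\sqrt2,\omega,w_0,w_1,\dots)$. For $j\ge1$, choose a real number $\zeta_j\notin F_{j-1}$ and set $F_j=F_{j-1}(\zeta_j)$. Suppose that $t=s\zeta_j+y$ with $s\in\mathbb G$ and $y\in F_{j-1}$. Then $t\in F_j\setminus F_{j-1}$, so $t$ determines $j$. It also determines $s$, since $1$ and $\zeta_j$ are linearly independent over $F_{j-1}$. Define $\Gamma(t)=-\chi(s)$ for such $t$, and $\Gamma(t)=0$ otherwise.

By Dini's theorem, there are increasing integers $v_j$ with $\sup_\theta P_\theta(V_1>v_j)\le j^{-3}$. Let $\mathcal H_j$ be the finite set of $N\in\mathcal H$ with total at most $j^2$ and support in $\{0,\dots,v_j\}$.

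We now define finitely supported laws $\nu_j$ on $[1,2]\cap F_j$ by induction. Let $\nu_0$ be uniform on $\{1,\sqrt2\}$. For $j\ge1$, let $\mathcal A_j\subset F_{j-1}$ be the finite set of sums of at most $j^2$ atoms of $\nu_0,\dots,\nu_{j-1}$, allowing repetitions and the empty sum. Define a random scale and a random offset by

$$S_j=\prod_{N\in\mathcal H_j}\big(b(N)\,\omega^{-g(N)}\big)^{L_N},\qquad O_j=\sum_{a\in\mathcal A_j}\sum_{s}L_{a,s}\,\frac as .$$

Here $s$ ranges over the finitely many values of $S_j$, and all the variables $L_N$ and $L_{a,s}$ are independent and uniform on $\{1,\dots,j\}$. Note that $\chi(S_j)=0$ and $O_j\in F_{j-1}$.

Choose a rational $\rho_j>0$ with $\rho_j\max S_j\le\delta_{j^2}/4$. For $s>0$, let $[x]_{s,o}$ be the largest point not exceeding $x$ in the grid $s(\zeta_j+o+\rho_j\mathbb Z)$. Let $\nu_j$ be the law of $[U]_{S_j,O_j}$, where $U$ is uniform on $[5/4,7/4]$ and independent of $(S_j,O_j)$. Finally, set

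$$\nu=\sum_{j\ge0}p_j\nu_j,\qquad p_j=\frac1{(j+1)(j+2)} .$$

For $z\in\mathbb R$ and $\gamma\in\mathbb N$, let $K_j(z,\gamma)$ be the law of $[z]_{\omega^{-\gamma}S_j,\,O_j}$. Each of its atoms $t$ satisfies

$$t\in F_j,\qquad|t-z|\le\delta_{j^2},\qquad\Gamma(t)=\gamma. \tag{3}$$

**Lemma 2** (Almost invariance of the grid). *For $a\in\mathcal A_j$, $N\in\mathcal H_j$ and $u\in\mathbb R$, the law of $(a+[u]_{S_j,O_j})/b(N)$ is within $2/j$ of $K_j\big((a+u)/b(N),\,g(N)\big)$.*

*Proof.* Write $b=b(N)$. An increasing affine map commutes with rounding if it is also applied to the grid. Therefore

$$\frac{a+[u]_{s,o}}b=\Big[\frac{a+u}b\Big]_{s/b,\;o+a/s}.$$

Given $S_j=s$, adding $a/s$ to $O_j$ increases $L_{a,s}$ by one, which moves its law by $1/j$. Thus the law of $(S_j/b,\,O_j+a/S_j)$ is within $1/j$ of that of $(S_j/b,\,O_j)$. Next, $S_j/b$ is obtained from $\omega^{-g(N)}S_j$ by decreasing $L_N$ by one. This costs at most another $1/j$. □

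**Lemma 3** (Representation of the MPLE). *There are Markov kernels $K^{(n)}$, not depending on $\theta$, such that the law of $\hat\theta$ is within $o(1)$ of that of a draw from $K^{(n)}(Z_n,G_n)$, uniformly on $\Theta$. The law $K^{(n)}(z,\gamma)$ is carried by the points $t\in\bigcup_jF_j$ with $|t-z|\le\delta_n$ and $\Gamma(t)=\gamma$.*

*Proof.* Put $j_n=\lceil n^{3/4}\rceil$. We condition on exposures satisfying

$$N\in\mathcal H_{j_n},\qquad|B/n-\bar w(\theta)|\le n^{-1/4}. \tag{4}$$

This event has probability $1-o(1)$ uniformly in $\theta$, by Lemma 5 in Appendix A, the choice of $v_j$ and Chebyshev's inequality. All errors below are uniform in $\theta$, in the exposures satisfying (4), and in $j\ge j_n$.

The pooled claims are a superposition of independent Poisson processes with intensities $Bp_ie^{\psi x}\nu_i(dx)$, $i\ge0$. We call $i$ the level of a claim.

*Step 1: the highest level.* Let $\Omega_j$ be the event that there is exactly one claim at level $j$ and none above it. Put $m_i=\int e^{\psi x}\nu_i(dx)$ and $m=m(\theta)=\mathbb Ee^{\psi U}$. Then $m_i=m(1+O(i^{-4}))$ and $n/4\le Bm\le8n$. Since $\sum_{i\ge j}p_i=1/(j+1)$,

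$$P(\Omega_j)=Bp_jm_j\exp\Big(-B\sum_{i\ge j}p_im_i\Big)=(1+o(1))\big(e^{-Bm/(j+1)}-e^{-Bm/j}\big).$$

The last bracket equals $P(\lfloor Bm/\mathcal E\rfloor=j)$, where $\mathcal E$ is standard exponential. Also $P(\lfloor Bm/\mathcal E\rfloor<j_n)=e^{-Bm/j_n}\to0$. So one of the disjoint events $\Omega_j$, $j\ge j_n$, occurs with probability $1-o(1)$. The law of its index is within $o(1)$ of that of

$$J=\max(j_n,\lfloor Bm/\mathcal E\rfloor).$$

*Step 2: the rarest claim.* Given $\Omega_j$, write $A=a+\xi$, where $\xi$ is the claim at level $j$. The two terms are independent, and the lower levels are unaffected by the conditioning. They contain at most $8n$ claims on average, so $a\in\mathcal A_j$ except with probability $8n/j^2=o(1)$.

The claim $\xi$ is distributed as $[U]_{S_j,O_j}$ after reweighting by

$$e^{\psi[U]_{S_j,O_j}}/m_j=(1+O(j^{-4}))\,e^{\psi U}/m .$$

Its law is therefore within $o(1)$ of that of $[U_\psi]_{S_j,O_j}$, where $U_\psi$ is an independent variable with density $2e^{\psi u}/m$ on $[5/4,7/4]$. Apply Lemma 2 conditionally on $(a,U_\psi)$. It shows that, given $\Omega_j$, the law of $\hat\theta$ is within $o(1)$ of that of a draw from $K_j(Z^\circ,g(N))$, where $Z^\circ=(a+U_\psi)/B$.

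*Step 3: $Z^\circ$ is close to normal in total variation.* It suffices to consider sequences of $(\theta,N,j)$ along which $\kappa''(\psi)$ has a limit $\kappa_2>0$. Let $\varphi_n$ be the characteristic function of $\sqrt B(Z^\circ-\theta)$.

The variable $a$ is compound Poisson with jumps in $[1,2]$. Its mean is $B\theta+O(n/j)$ and its variance is $B\kappa''(\psi)+O(n/j)$, where $n/j\le n^{1/4}$. Hence $\varphi_n(v)\to e^{-\kappa_2v^2/2}$ for every $v$. Keeping only the factors due to $U_\psi$ and to level zero gives

$$|\varphi_n(\sqrt B\,u)|\le\frac C{1+|u|}\exp\Big\{-\frac B{16}\big(2-\cos u-\cos(\sqrt2u)\big)\Big\}.$$

Write $v=2\pi k\sqrt B+y$, with $k\in\mathbb Z$ and $|y|\le\pi\sqrt B$. Then $|\varphi_n(v)|^2\le C'(1+k^2)^{-1}e^{-c'y^2}$ for constants $C',c'>0$. For fixed $y$ and $k\ne0$, $\varphi_n(v)$ tends to zero because $\cos(2\pi\sqrt2k)<1$.

By dominated convergence, $\varphi_n$ converges in $L^2(\mathbb R)$. By Plancherel's theorem the densities converge in $L^2$. They therefore converge in $L^1$, since they and their limit are probability densities. With (4), the law of $Z^\circ$ is within $o(1)$ of $\mathcal N(\theta,\sigma^2(\theta)/n)$.

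*Step 4: removing $\theta$ from the kernel.* Given the exposures, the law of $\hat\theta$ is now within $o(1)$ of that of a draw from $K_J(Z_n,g(N))$, with $Z_n$ and $\mathcal E$ independent.

Let $\beta(\theta)=\bar w(\theta)m(\theta)$, extended continuously by constants outside $\Theta$. This function is uniformly continuous and bounded away from zero, so $Bm/(n\beta(Z_n))\to1$ in probability, uniformly. The distance between the laws of $x/\mathcal E$ and $x'/\mathcal E$ depends only on $x/x'$ and vanishes as this ratio tends to one. We may therefore replace $Bm$ by $n\beta(Z_n)$ in $J$.

Define $K^{(n)}(z,\gamma)$ as the mixture of $K_j(z,\gamma)$ over $j=\max(j_n,\lfloor n\beta(z)/\mathcal E\rfloor)$. Averaging over the exposures proves the first assertion. The second follows from (3) and $j_n^2\ge n$. □

*Proof of Theorem 1.* (i) Lemma 3 gives one kernel. For the other, send $t$ to $(t+\Upsilon/n,\Gamma(t))$, with $\Upsilon$ independent and uniform on $[-1,1]$. If $t$ is drawn from $K^{(n)}(Z_n,G_n)$, then $\Gamma(t)=G_n$ and $|t-Z_n|\le n^{-2}$. The law of the output is thus within $1/n$ of that of $(Z_n+\Upsilon/n,G_n)$, hence within $O(n^{-1/2})$ of that of $(Z_n,G_n)$. By Lemma 3, replacing $t$ by $\hat\theta$ costs $o(1)$.

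(ii) We apply Lemma 4 with the counting measure on $\bigcup_jF_j$. Let $u_n(t)=\int K^{(n)}(z,\Gamma(t))\{t\}\,dz$, taken as zero if $\Gamma(t)<0$, and put

$$\tilde f_n(t\mid\theta)=u_n(t)\,\phi_{t,\sigma_0^2/n}(\theta)\,r_n(\Gamma(t)\mid\theta).$$

For bounded $t$, $\theta\in\Theta$ and $|z-t|\le n^{-2}$, we have $\phi_{\theta,\sigma_0^2/n}(z)=e^{O(1/n)}\phi_{t,\sigma_0^2/n}(\theta)$. So, up to a factor $e^{O(1/n)}$, $\tilde f_n(t\mid\theta)$ is the probability of drawing $t$ from $K^{(n)}(Z,G_n)$, where $Z\sim\mathcal N(\theta,\sigma_0^2/n)$ is independent of $G_n$.

The first condition of Lemma 4 then follows from Lemma 3 and the continuity of $\sigma$. The second follows from the normal tails of $Z$. We obtain (2) with $\Gamma(\hat\theta)$ in place of $G_n$. Steps 1 and 2 above hold conditionally on the exposures, so together with (3) they give $P_{\theta_0}(\Gamma(\hat\theta)=G_n)\to1$. □

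## 5. Approximate posterior conditional on the same MPLE

With summary $\hat\theta$, observed value $t$ and tolerance $\epsilon$, the ABC rejection algorithm samples from

$$p_\epsilon(\theta\mid t)\propto\pi(\theta)\,P_\theta(|\hat\theta-t|\le\epsilon).$$

**Theorem 2** (Two limits of the ABC-posterior). *Consider the model of Theorem 1(ii), built with a prescribed nonincreasing sequence $0<\delta_n\le n^{-2}$.*

*(i) There are $\epsilon_n^*>0$, not depending on $\theta_0$, such that $p_{\epsilon_n}(\cdot\mid\hat\theta)$ is within $o_P(1)$ of the density defined by (2) whenever $\epsilon_n\le\epsilon_n^*$.*

*(ii) If $\delta_n/\epsilon_n\to0$ and $\sqrt n\,\epsilon_n\to0$, then $\|p_{\epsilon_n}(\cdot\mid\hat\theta)-\phi_{\hat\theta,\sigma_0^2/n}\|=o_P(1)$.*

The sequence $\delta_n$ may decrease as fast as we wish. Normality of the ABC-posterior along a given sequence of tolerances, however small, therefore does not imply normality of the posterior conditional on the MPLE.

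*Proof.* (i) Let $M_n$ be the prior predictive law of $\hat\theta$, which is discrete. For an atom $t$, the density $p_\epsilon(\cdot\mid t)$ is a mixture of the densities $p(\cdot\mid t')$, $|t'-t|\le\epsilon$, with weights proportional to $M_n\{t'\}$. Hence

$$\|p_\epsilon(\cdot\mid t)-p(\cdot\mid t)\|\le M_n\{t':0<|t'-t|\le\epsilon\}/M_n\{t\},$$

and the right side decreases to zero with $\epsilon$. The data are discrete, with probabilities continuous in $\theta$. By Dini's theorem, some finite set of atoms has probability at least $1-1/n$ under every $\theta$. Choose $\epsilon_n^*$ so that the bound is at most $1/n$ on this set, and apply Theorem 1(ii).

(ii) Put $\epsilon_n^\pm=\epsilon_n\pm\delta_n$ and $\ell^\pm(z\mid\theta)=P_\theta(|\hat\theta-z|\le\epsilon_n^\pm)/(2\epsilon_n)$. Up to a factor $1+o(1)$, $\ell^\pm(\cdot\mid\theta)$ is the density of $\hat\theta+\epsilon_n^\pm\Upsilon$. By Lemma 3, the law of this variable is within $o(1)+O(\delta_n/\epsilon_n)+O(\sqrt n\epsilon_n)$ of that of $Z_n$. Define

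$$d_n(z)=\sum_\pm\int_\Theta\big|\pi(\theta)\ell^\pm(z\mid\theta)-\pi(\theta_0)\phi_{z,\sigma_0^2/n}(\theta)\big|\,d\theta .$$

Substitute $\theta=\theta_h$ and use dominated convergence in $h$, with the bound $C_M/(1+h^2)$ supplied by Chebyshev's inequality. For every $M$, this gives

$$\sqrt n\int_{|z-\theta_0|\le M/\sqrt n}d_n(z)\,dz\to0 .$$

The density of $Z_n$ is at most $\sqrt n$ and $\sqrt n(Z_n-\theta_0)$ is tight, so $d_n(Z_n)=o_P(1)$.

If $t$ is drawn from $K^{(n)}(Z_n,G_n)$, then $P_\theta(|\hat\theta-t|\le\epsilon_n)/(2\epsilon_n)$ lies between $\ell^-(Z_n\mid\theta)$ and $\ell^+(Z_n\mid\theta)$. After normalization, $p_{\epsilon_n}(\cdot\mid t)$ is within $o_P(1)$ of $\phi_{Z_n,\sigma_0^2/n}$, hence of $\phi_{t,\sigma_0^2/n}$. Lemma 3 allows us to replace $t$ by $\hat\theta$. □

## 6. Example

Let $R_\theta$ be the Poisson law with mean $\lambda\theta$, where $\lambda>0$ is known. Then $I_R=\lambda/\theta_0$. For every $\nu$, the asymptotic efficiency of the MPLE is

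$$\frac1{I\sigma_0^2}=\frac1{1+\lambda\sigma_0^2/\theta_0}\ge\frac1{1+2\lambda}.$$

**Corollary 1.** *Let $\eta,\alpha\in(0,1)$.*

*(i) For every $\lambda>0$, there is $\nu$ such that, for every $\theta_0\in(1,2)$, the distance from $p(\cdot\mid\hat\theta)$ to the set of all normal laws is bounded away from zero in probability.*

*(ii) For every probability density $f$ on $\mathbb R$, there are $\lambda$ and $\nu$ such that, for every $\theta_0\in(1,2)$ and all large $n$, $p(\cdot\mid\hat\theta)$ is within $\eta$ of a location-scale transform of $f$ with probability at least $1-\eta$.*

*(iii) There are $\lambda$ and $\nu$ such that the equal-tailed credible interval $C_n$ of level $1-\alpha$ satisfies $\liminf_nP_{\theta_0}(\theta_0\in C_n)\le\eta$ for every $\theta_0\in(1,2)$.*

Taking $\lambda$ small in (i) shows that Lemma 1 fails under an arbitrarily small loss of efficiency. In (iii), the Wald interval based on $\hat\theta$ and $\sigma(\hat\theta)$ keeps its nominal asymptotic coverage. The credible intervals therefore do not agree asymptotically with their frequentist counterparts.

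*Proof.* Fix $c>0$ and integers $k_0,\dots,k_{Q-1}\le0$, with repetitions allowed. Let $X_n=\sum_iV_i$ and

$$f_c=\frac1{Qc}\sum_{l=0}^{Q-1}\mathbf 1_{[ck_l,\,ck_l+c)},\qquad G_n=\Big\lfloor\frac{X_n}{c\lambda\sqrt n}\Big\rfloor-k_{X_n\bmod Q}.$$

Take the claim distribution that Theorem 1 provides for this statistic. Put

$$\tau^2=\frac{\theta_0}\lambda,\qquad\hat h=\sqrt n(\hat\theta-\theta_0),\qquad\check h=\frac{X_n}{\lambda\sqrt n}-\sqrt n\,\theta_0,\qquad y_n=cG_n-\sqrt n\,\theta_0 .$$

Under $\theta_0$, we have $\mathbb E\hat h^2\le4$ and $\mathbb E\check h^2=\tau^2$. Also $|y_n|\le|\check h|+cL$, where $L=1+\max_l|k_l|$.

Under $\theta_h$, with $h$ fixed, $\check h\Rightarrow\mathcal N(h,\tau^2)$. The law of $X_n$ is unimodal with atoms of size $O(n^{-1/2})$. The mass of any interval is therefore shared equally among the residues modulo $Q$, up to $O(n^{-1/2})$. It follows that

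$$\sup_\gamma\big|r_n(\gamma\mid\theta_h)-c\,(f_c*\phi_{0,\tau^2})(h+\sqrt n\,\theta_0-c\gamma)\big|\to0 .$$

Both terms are at most one, and $(\hat h,y_n)$ is tight. By (2) and dominated convergence, the posterior of $h=\sqrt n(\theta-\theta_0)$ is within $o_P(1)$ of the density proportional to

$$\phi_{\hat h,\sigma_0^2}(h)\,(f_c*\phi_{0,\tau^2})(h-y_n). \tag{5}$$

Normalization is harmless here, because the integral of (5) is a positive continuous function of $\hat h-y_n$.

(i) Take $Q=1$, $k_0=0$ and $c=1$. If (5) were proportional to a normal density, then $f_1*\phi_{0,\tau^2}$ would be an integrable exponential of a quadratic, hence a normal density. This is impossible because its Fourier transform has zeros. The normal densities form a closed subset of $L^1$. The distance from the normalized density (5) to this set is thus a positive continuous function of the tight variable $\hat h-y_n$.

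(ii) Step densities with equal step lengths and rational step masses are dense among densities. Choose $Q$ and the $k_l$ so that $f_1$ is within $\eta/3$ of a location-scale transform of $f$. If $cL\le1$ and $\tau\le1$, then $\mathbb E(\hat h-y_n)^2\le16$. So $|\hat h-y_n|\le M=8/\sqrt\eta$ with probability at least $1-\eta/4$.

In the variable $u=(h-y_n)/c$, expression (5) is proportional to

$$\frac{\phi_{\hat h-y_n,\sigma_0^2}(cu)}{\phi_{\hat h-y_n,\sigma_0^2}(0)}\;(f_1*\phi_{0,\tau^2/c^2})(u).$$

This tends to $f_1$ in $L^1$ as $c\to0$ and $\tau/c\to0$, uniformly over $|\hat h-y_n|\le M$ and $\sigma_0^2\in[1/2,4]$. Since $\tau^2\le2/\lambda$, we can choose $c$ small and then $\lambda$ large so that the normalized density is within $\eta/3$ of $f_1$. These choices depend on neither $\theta_0$ nor $\nu$, so they can be made before $\nu$ is built. For large $n$, the $o_P(1)$ error is at most $\eta/3$ with probability at least $1-\eta/2$. This proves (ii).

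(iii) Fix $0<\eta'<\min(\alpha/4,\eta/2)$. Apply the proof of (ii) with $Q=1$, $k_0=0$ and $\eta'$, taking $\lambda$ so large that also $P_{\theta_0}(|\check h|\ge c\eta'/2)\le\eta'$ for all $\theta_0$. For large $n$, with probability at least $1-2\eta'$, we have $|\check h|<c\eta'/2$ and the posterior of $h$ is within $\eta'$ of the uniform law on $[y_n,y_n+c)$.

The sequence $\sqrt n\,\theta_0/c$ diverges and its increments vanish. Its fractional part therefore tends to $\eta'$ along a subsequence. Far enough along this subsequence, on the event above, $G_n=\lfloor\sqrt n\,\theta_0/c\rfloor$ and $y_n=-c(\eta'+o(1))$. The posterior probability of $\{\theta\le\theta_0\}$ is then at most $2\eta'+o(1)<\alpha/2$, so $\theta_0\notin C_n$. □

## 7. Discussion

For an efficient estimate satisfying (1), the local limit assumption of Soubeyrand and Haon-Lasportes (2015) is not needed for convergence of the posterior in total variation. For a general MPLE, it cannot be replaced by convergence in distribution. This remains so with independent data, a LAN model, a correct conditional likelihood, an unbiased estimate and efficiency close to one. Changing the center or the variance of the normal approximation does not repair the conclusion.

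The examples depend on the arithmetic of the exposures and claims, and they say nothing against smooth estimating functions of absolutely continuous data. We also give no quantitative lower bound on the tolerances $\epsilon_n^*$, and do not claim that they are computationally attainable. The results limit what can be deduced about the zero-tolerance target of ABC from the limiting law of an MPLE.

The examples also support the recommendation of Soubeyrand and Haon-Lasportes to combine the MPLE with supplementary statistics. The total exposure $B$ determines the histogram $N$, so the pair $(\hat\theta,B)$ is sufficient and conditioning on it restores the full posterior.

## Appendix A. Auxiliary lemmas

**Lemma 4** (From likelihoods to posteriors). *Let the model be LAN at $\theta_0$. Let $T_n$ satisfy (1) and have jointly measurable densities $f_n(t\mid\theta)$ with respect to a $\sigma$-finite measure $\mu_n$. Let $\tilde f_n\ge0$ be measurable. Suppose that for every $M$, with $\mathcal I_n=\{t:|t-\theta_0|\le M/\sqrt n\}$,*

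$$\int_{\mathcal I_n}|f_n-\tilde f_n|(t\mid\theta_h)\,\mu_n(dt)\to0\quad\text{for each }h,$$

$$\int_{\mathcal I_n}\tilde f_n(t\mid\theta_h)\,\mu_n(dt)\le\frac{C_M}{1+h^2}\quad\text{whenever }\theta_h\in\Theta .$$

*Then $p(\cdot\mid T_n)$ is within $o_P(1)$ of the density on $\Theta$ proportional to $\tilde f_n(T_n\mid\cdot)$.*

*Proof.* By (1) and Chebyshev's inequality, $f_n$ also obeys a bound of the second type. Dominated convergence gives

$$\int_{\{h:\theta_h\in\Theta\}}\int_{\mathcal I_n}\big|\pi(\theta_h)f_n(t\mid\theta_h)-\pi(\theta_0)\tilde f_n(t\mid\theta_h)\big|\,\mu_n(dt)\,dh\to0 .$$

Let $e_n(t)$ be the distance between the two densities in the conclusion, set to one if either is undefined. For nonnegative functions $u$ and $v$, the distance between their normalizations is at most $\int|u-v|/\int u$. Therefore

$$\int_{\{h:\theta_h\in\Theta\}}\pi(\theta_h)\,\mathbb E_{\theta_h}\big[e_n(T_n)\mathbf 1\{T_n\in\mathcal I_n\}\big]\,dh\to0 .$$

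The expectation thus tends to zero along some sequence $h_n\in[-1,1]$. By contiguity, $e_n(T_n)\mathbf 1\{T_n\in\mathcal I_n\}=o_P(1)$. Let $M\to\infty$ and use (1). □

**Lemma 5** (Histograms are primitive). *In the model of Section 4, $\sup_\theta P_\theta(N\notin\mathcal H)\to0$.*

*Proof.* Fix $\ell\ge3$ and let $2c=\min_\theta R_\theta(\ell)>0$. Then $N_\ell\ge cn$ with probability tending to one uniformly.

For $k<\ell$, given $N_0,\dots,N_{k-1}$, the count $N_k$ is binomial. It has $n_k=n-\sum_{i<k}N_i\ge N_\ell$ trials and a success probability bounded away from zero and one. A unimodal law on $\mathbb Z$ gives the multiples of $d$ a mass of at most $1/d$ plus twice its largest atom. On $\{n_k\ge cn\}$, the conditional probability that $d$ divides $N_k$ is therefore at most $1/d+C_\ell n^{-1/2}$.

Successive conditioning and a union bound over $d$ give

$$\sup_\theta P_\theta(N\notin\mathcal H)\le o(1)+\sum_{d=2}^n\big(1/d+C_\ell n^{-1/2}\big)^\ell .$$

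By Minkowski's inequality and $\ell\ge3$, the upper limit of the right side is at most $\sum_{d\ge2}d^{-\ell}$. This tends to zero as $\ell\to\infty$. □
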